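# The Simulation Cost of Switching among Temporally Abstract Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that may interrupt its controllers can do better than one that must run them to completion. We ask how much this freedom adds to the cost of planning when the state space is unrestricted and the agent has only a simulator. For values in $[0,1]$, with $D$ decision points and $K$ choices at each, we prove that the worst-case number of simulator calls needed to estimate the optimal value within $\varepsilon$ is

$$\varepsilon^{-2}\,\Big[\Theta\Big(K\Big(1+\frac{\log(1/\varepsilon)}{D}\Big)\Big)\Big]^{D},$$

where $\Theta$ hides only absolute constants. For fixed $K$ and $D$, each opportunity to switch therefore costs exactly one factor of $\log(1/\varepsilon)$. Under discounting these factors accumulate into a power. The Monte Carlo rate $\varepsilon^{-2}$ is unattainable at every positive discount factor, even when the only decision is when to interrupt a single controller. For every $K$ and discount factor we determine, within a constant factor, the amount by which the optimal exponent exceeds 2.

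---

A robot with a library of controllers can plan in large steps, treating each controller as a single action, or *option* (Sutton, Precup & Singh, 1999). Sutton, Singh, Precup and Ravindran (1999) proved that such a plan improves if an option is interrupted whenever switching has the higher value. Once the values are known, this test costs almost nothing. Their aim, however, was to handle very large problems, and in such problems values usually have to be estimated by simulation. A committed plan can be evaluated within $\varepsilon$ from $O(\varepsilon^{-2})$ simulated runs, whatever the number of states. Can the best plan that reconsiders its commitments be evaluated at the same rate? If not, what does reconsidering cost?

Much is known about upper bounds. Sparse sampling (Kearns, Mansour & Ng, 2002) removes all dependence on the state space, but its power of $1/\varepsilon$ grows with the horizon. Multilevel methods reach $\varepsilon^{-2-\delta}$, for any $\delta>0$, for Lipschitz nested expectations of fixed depth (Syed & Wang, 2023), and some polynomial in $1/\varepsilon$ under discounting (Beck et al., 2023). The exponent 2 is attained under extra assumptions, such as few near-ties between choices (Zhou et al., 2023) or few successor states and strong discounting (Grill, Valko & Munos, 2016). For optimal stopping, Goldberg and Chen (2018) obtain a cost polynomial in the horizon at fixed accuracy. The lower bounds we know of come from estimating a coin's bias or from searching a tree for a hidden reward. For two actions and discount factors of at least $1/2$, Belomestny (2026) determines the logarithm of the cost within a constant factor, with a deterministic lower bound. None of these results decides whether optimal interruption, or planning at a fixed horizon, needs more than $O(\varepsilon^{-2})$ runs. We show that both do, and we give a matching planner. Sections 1 and 2 set up the problem, and Sections 3–5 contain the new results.

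## 1 Options and Decision Points

An option consists of a policy, a set of states where it may start, and a termination condition. A *decision point* is a time at which the agent may choose what to run, because the current option has ended or because it may be interrupted. The *decision state* $x$ records the environment's state and any relevant history of the running option. At most $K\ge2$ choices are available in $x$, and continuing counts as one of them.

Following choice $o$ to the next decision point produces a reward $r$, an accumulated discount $g$, and a new decision state $x'$. This is a semi-Markov decision process, with optimal values

$$Q(x,o)=E\Big\{r+g\max_{o'}Q(x',o')\;\Big|\;x,o\Big\}.$$

Terminal states have value zero. We assume that $r$, $g$ and $Q$ lie in $[0,1]$. Apart from measurability, we assume nothing about the states or transitions. Ordinary Markov decision processes with bounded rewards are included after rescaling.

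An *interruption problem* is the simplest case. One option is running, and at each decision point the agent either continues it or switches for good to a fallback of known value. This is optimal stopping, and it has $K=2$.

## 2 Planning from a Simulator

A simulator *call* at $(x,o)$ returns an independent sample of $(r,g,x')$. The planner is given a pair $(x_0,o_0)$ and must estimate $Q(x_0,o_0)$ within $\varepsilon$, with probability at least $2/3$. It may choose its calls adaptively and at random.

A problem has *horizon* $D$ if at most $D$ decision points follow the first transition. It has *discount* $\gamma$ if $g\le\gamma$ always. Let $N(K,D,\varepsilon)$ be the smallest budget of calls with which one planner succeeds on all problems of horizon $D$. Define $N_\gamma(K,\varepsilon)$ in the same way for discount $\gamma<1$.

Our lower bounds allow calls at any state. Our planner makes calls only at $x_0$ and at states the simulator has returned. Logarithms are to base 2, and $c,C$ denote positive absolute constants that may change from line to line. We write

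$$\ell=\log(1/\varepsilon),\qquad h=\log(1/\gamma).$$

## 3 Interruption Is Harder than Evaluation

Suppose that in half of the states continuing and switching are equally good. In the other half they differ by $\pm\delta$, where $\delta$ is one of $J$ geometrically spaced scales. The gain from interruption depends on how common each scale is.

A planner that spends $n$ samples on a state learns mainly about the scale $\delta\approx n^{-1/2}$. Smaller scales are hidden because their two signs cancel, and larger ones could have been recognized with fewer samples. Each sample thus serves only about one of the $J$ scales. The theorem below makes this precise and shows that the loss recurs at every decision point.

Hiding a nonsmooth functional behind mixtures with matching moments is a classical device (Lepski, Nemirovski & Spokoiny, 1999). Lee and Valiant (2021) bounded the information per sample available from an adaptively explored population of coins. Here we need a bound that reproduces itself under nesting.

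**Theorem 1 (Nested Near-Ties)** *Let $K\ge2$ and $J,D\ge1$ be integers, let $\gamma\in(0,1]$, and suppose $0<8\varepsilon\le(\gamma2^{-J-2})^D$. There is a family of finite problems with $K$ choices, horizon $D$ and $g=\gamma$ on which every successful planner needs a budget of at least*

$$\frac{1}{1600\,\varepsilon^{2}}\left(\frac{\gamma^2(K-1)J}{6000}\right)^{D}$$

*calls. The problems differ only in the means of their final rewards, and for $K=2$ they are interruption problems. The same bound holds for choosing between $o_0$ and a known fallback so as to lose at most $\varepsilon$ with probability $2/3$.*

**Proof:** We build a random tree in which each value is linear in a hidden parameter. We then show that the Fisher information per call about this parameter falls at every level.

*The tree.* Put

$$A=K-1,\qquad q=\frac1{2AJ},\qquad \lambda=\frac4\gamma,\qquad \rho_d=\tfrac14(\gamma2^{-J-2})^d .$$

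A *node* is a state–choice pair. A node of height $d$ carries a parameter $\theta$ with $|\theta|\le\rho_d$. A node of height 0, or *leaf*, ends the episode with a Bernoulli reward of mean $b_0+\theta$, where $b_0=1/2$.

A node of height $d\ge1$ gives no reward and moves uniformly to one of $M$ successor states. Each successor offers a fallback worth $b_{d-1}$ and $A$ nodes of height $d-1$. With the scales $\delta_j=2^{-j}\rho_{d-1}$, $0\le j<J$, each successor has one of the following hidden types.

| Type | Parameters of its $A$ nodes | Base probability $\nu$ | Weight $w$ |
|---|---|---|---|
| null | all zero | $1/2$ | $-\frac{\lambda}{J}\sum_j\delta_j^{-1}$ |
| $(a,j,\pm)$ | $\pm\delta_j$ at node $a$, zero elsewhere | $q/2$ | $\lambda/\delta_j$ |

The weight has mean zero under $\nu$, and $|w|\le1/(2\rho_d)$. Given the parent's parameter $\theta$, the types are drawn independently, once and for all, with probabilities $\nu\cdot(1+\theta w)$. Finally, set

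$$b_d=\gamma\Big(b_{d-1}+\frac1{4J}\sum_j\delta_j\Big)\in[0,1].$$

If nodes of height $d-1$ had value exactly $b_{d-1}$ plus their parameter, a node of height $d$ would have expected value

$$\gamma\Big[b_{d-1}+\sum_{a,j}\frac q2\Big(1+\frac{\theta\lambda}{\delta_j}\Big)\delta_j\Big]=b_d+\theta .$$

Hence the errors $e_d=\sup_\theta E|Q-b_d-\theta|$ satisfy $e_0=0$ and $e_d\le Ae_{d-1}+M^{-1/2}$. Choose $M$ so large that the value of the root, a node of height $D$, is within $\varepsilon/2$ of $b_D+\theta$ with probability at least $0.99$. Nothing below depends on $M$. Only calls at leaves reveal anything, so we count only those.

*Likelihoods.* Consider any strategy that makes a bounded number $\tau$ of leaf calls below a node of height $d$. For a successor $x$, let $m_x$ be the posterior mean of its weight under the prior $\nu$, given the rewards observed below $x$. The strategy's own choices cancel from likelihood ratios. So the ratio for parameter $\theta$ against parameter 0 is

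$$\Lambda(\theta)=\prod_x(1+\theta m_x).$$

This also holds at height 0 if $x$ indexes the successive rewards, with $m_x=\pm2$ once reward $x$ is seen and $m_x=0$ before.

Let $S=\sum_xm_x$ and $I=\sum_xm_x^2$. Since $|\theta m_x|\le1/2$,

$$e^{\theta S-\theta^2I}\le\Lambda(\theta)\le e^{\theta S}.\tag{1}$$

Write $E_0$ for expectation under parameter 0. Under this law each $m_x$ is a martingale started at zero, and a call changes at most one of them. They are therefore orthogonal, and $E_0S^2=E_0I$.

Let $\iota_d$ be the least constant such that $E_0I\le\iota_dE_0\tau$ for every bounded randomized strategy. Then $\iota_0=4$. Let $R$ be the largest value of $\max(|S|,\sqrt I)$ during the run. Doob's inequality, applied to $S$ and to each $m_x$, gives

$$E_0R^2\le8\,\iota_d\,E_0\tau.\tag{2}$$

*One level.* We claim that

$$\iota_d\le\frac{6000}{\gamma^2AJ}\,\iota_{d-1}.\tag{3}$$

Fix a successor $x$ of a height-$d$ node with parameter 0. Let $\tau_x$ count the calls below $x$, and let $E^\circ$ denote expectation given that $x$ is null. Let $\Lambda_a,S_a,I_a,R_a$ be the quantities above for the $a$th node of $x$. Under $E^\circ$ this node has parameter 0, and the rest of the tree can be regarded as the strategy's private randomness. By (2), and because $x$ is null with probability $1/2$,

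$$\sum_aE^\circ R_a^2\le8\,\iota_{d-1}E^\circ\tau_x\le16\,\iota_{d-1}E_0\tau_x.\tag{4}$$

Put $\bar\Lambda_{aj}=\frac12[\Lambda_a(\delta_j)+\Lambda_a(-\delta_j)]$. The likelihood ratio of the observations under $E_0$ against $E^\circ$ is

$$Z=\tfrac12+q\sum_{a,j}\bar\Lambda_{aj}\ \ge\ \tfrac12,$$

and Bayes' rule gives

$$m_x=\frac{\lambda q}{Z}\sum_{a,j}\frac{\bar\Lambda_{aj}-1}{\delta_j}.$$

Call $(a,j)$ *small* if $\delta_jR_a\le1$, and *large* otherwise. By (1),

$$e^{-\delta_j^2I_a}\le\bar\Lambda_{aj}\le\cosh(\delta_jS_a).$$

For small pairs this gives $|\bar\Lambda_{aj}-1|\le\delta_j^2R_a^2$. The scales are geometric, so for each $a$ we have $\sum_{\rm small}\delta_jR_a^2\le2R_a$ and $\sum_{\rm large}\delta_j^{-1}\le2R_a$. Therefore

$$\frac{|m_x|}{\lambda}\le\frac{4q}{Z}\sum_aR_a+\sum_{\rm large}\frac{q\bar\Lambda_{aj}}{Z}\,\delta_j^{-1}.$$

The coefficients $q\bar\Lambda_{aj}/Z$ sum to at most 1. Square this inequality, apply Cauchy–Schwarz to both sums, and use $Z\ge1/2$ and $qA\le1/2$. We obtain

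$$\frac{E_0m_x^2}{\lambda^2}=\frac{E^\circ\{Zm_x^2\}}{\lambda^2}\le32q\sum_aE^\circ R_a^2+2q\sum_{a,j}\delta_j^{-2}E^\circ\{\bar\Lambda_{aj};\ \delta_jR_a>1\}.\tag{5}$$

To bound the last sum, stop the $E^\circ$-martingale $\bar\Lambda_{aj}$ when $\max(|S_a|,\sqrt{I_a})$ first exceeds $1/\delta_j$. One call changes $S_a$ by at most $1/\rho_{d-1}\le1/\delta_j$. At the stopping time, then, $\bar\Lambda_{aj}\le\cosh2<4$. Optional stopping gives

$$E^\circ\{\bar\Lambda_{aj};\ \delta_jR_a>1\}\le4\,{\Pr}^\circ\{\delta_jR_a>1\}.$$

For each $a$ we also have $\sum_{\rm large}\delta_j^{-2}\le\frac43R_a^2$. The right side of (5) is thus at most $43q\sum_aE^\circ R_a^2$. By (4),

$$E_0m_x^2\le688\,\lambda^2q\,\iota_{d-1}E_0\tau_x=\frac{5504}{\gamma^2AJ}\,\iota_{d-1}E_0\tau_x.$$

Summing over $x$ proves (3).

*The root.* Give the root the parameter $\theta=\pm2\varepsilon$, which is allowed because $2\varepsilon\le\rho_D$. A successful estimate reveals the sign with probability at least $0.66$ in each case. So does a successful choice against a fallback worth $b_D$. The two laws of the observations must therefore be at total variation distance at least $0.32$.

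For a budget of $n$ calls, put $u=4\varepsilon^2\iota_Dn$. By (1), the distance of either law from the law under parameter 0 is

$$E_0(1-\Lambda(\theta))^+\le E_0\{|\theta S|+\theta^2I\}\le\sqrt u+u.$$

Thus $2(\sqrt u+u)\ge0.32$, which forces $u>1/100$. With (3) and $\iota_0=4$, this is the stated bound. ◇

As a first application, let the horizon grow slowly with the accuracy.

**Corollary (No Monte Carlo Rate)** *For every $\gamma\in(0,1]$ and all sufficiently small $\varepsilon$, interruption problems with $g=\gamma$ and horizon at most $\log(1/\varepsilon)$ require $\varepsilon^{-2-\gamma^2/13000}$ calls in the worst case.*

**Proof:** Take $K=2$, $J=\lceil12000/\gamma^2\rceil$ and $D=\lfloor(\ell-3)/(J+2+h)\rfloor$. Theorem 1 gives at least $2^D\varepsilon^{-2}/1600$ calls, and $J+2+h\le12004/\gamma^2$. ◇

Only final rewards were counted, so the corollary remains true if an entire simulated trajectory costs one call.

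## 4 Sampling a Maximum

To match Theorem 1 we must turn noisy samples of $K$ values into a noisy sample of their maximum, losing only one factor of $K$ and one logarithm. A *level-$j$ sampler* for a number $v$ returns independent draws whose mean is within $2^{-j}$ of $v$ and whose variance is at most 1.

The method resembles interruption. We commit to a random choice and test it against the others at finer and finer scales. On clear evidence that it is inferior, we switch to the choices that beat it. The finer tests are expensive, so they are run rarely and their effect is reweighted.

The reweighting is the randomized multilevel idea of Rhee and Glynn (2015), and the random pivot is as in Hoare (1961). Abandoning a test once failures are in the majority is as in Lee and Valiant (2021). We use one published result, *median elimination* (Even-Dar, Mannor & Mansour, 2006). Given $n$ arms with rewards in $[0,1]$ and $\alpha\in(0,1/2)$, it makes $O(n\alpha^{-2}\log(1/\alpha))$ pulls. With probability at least $1-\alpha$, it returns an arm whose mean is within $\alpha$ of the best.

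**Theorem 2 (Maximum Sampling)** *Suppose each of $v_1,\dots,v_K\in[0,1]$ has samplers of levels $j=1,\dots,k$, with expected costs at most $L_j$, where $1\le L_1\le\dots\le L_k$. Then we can draw a random variable with mean within $25\cdot2^{-k}$ of $\max_av_a$ and variance at most $C$, at expected cost at most $CK\sum_{j\le k}L_j$.*

**Proof:** We define a recursive procedure $\mathrm{MAX}(U,t)$ for a nonempty set $U$ of indices and a depth $t\ge1$. The required draw is $\mathrm{MAX}(\{1,\dots,K\},1)$. The procedure first picks a uniform *pivot* $a\in U$. Put

$$\Delta=\max_{b\in U}v_b-v_a,\qquad\delta_j=8\cdot2^{-j},\qquad n_j=k-j+t,\qquad\alpha=10^{-4}.$$

*Tests at level $j$.* A *comparison* of $b$ with $a$ is the difference of two averages of $5000\cdot4^j$ level-$j$ draws. By Chebyshev's inequality, it differs from $v_b-v_a$ by less than $\delta_j/2$ with probability at least $1-\alpha$.

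A *probe* treats each $b\in U$ as an arm that pays 1 when a fresh comparison exceeds $3\delta_j/2$, and 0 otherwise. It runs median elimination and reports one further pull of the selected arm. Its expected cost is at most $C|U|4^jL_j$. It reports 1 with probability at most $\alpha$ if $\Delta\le\delta_j$, and at least $1-3\alpha$ if $\Delta\ge2\delta_j$.

A *trial* makes up to $n_j$ probes and is abandoned as soon as zeros outnumber ones. If $\Delta\le\delta_j$, it survives $i$ probes with probability at most $2^i\alpha^{i/2}=50^{-i}$, so it uses at most two probes on average. If $\Delta\ge2\delta_j$, it is abandoned with probability at most $\sum_{i\ge1}2^i(3\alpha)^{i/2}<1/16$.

Level $j$ runs $t$ independent trials and raises an *alarm* if any survives. Thus

$$\Pr\{\text{alarm}\}\le25^{-n_j}\ \text{ if }\Delta\le\delta_j,\qquad\Pr\{\text{no alarm}\}\le16^{-t}\ \text{ if }\Delta\ge2\delta_j.\tag{6}$$

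After an alarm we form a set $B$. It contains $a$, and every other $b\in U$ for which more than half of $n_j$ fresh comparisons exceed $\delta_j/2$. An index $b\ne a$ with $v_b\le v_a$ enters $B$ with probability at most $50^{-n_j}$. An index with $v_b>v_a+\delta_j$ is left out with probability at most $50^{-n_j}$.

*The procedure.* After picking the pivot, $\mathrm{MAX}(U,t)$ does the following.

1. Take one level-$k$ draw $Y_0$ of $v_a$. Draw an independent integer $G\ge0$ with $\Pr\{G\ge j\}=4^{-j}$.
2. Run levels $1,\dots,\min(G,k)$ until the first alarm. If there is none, return $Y_0$.
3. If the alarm is at level $j$, form $B$. Let $Y_B$ average $\frac32\,4^j$ independent runs of $\mathrm{MAX}(B,t+1)$. Let $Y_a$ average $4^j$ fresh level-$k$ draws of $v_a$. Return $Y_0+4^j(Y_B-Y_a)$.

For the analysis, let $F$ be the level of the first alarm when the cutoff $G$ is ignored, with $F=\infty$ if there is none. Let $B$ be the resulting set.

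If $\Delta>0$, let $i$ be the least integer with $2\delta_i\le\Delta$, so that $\Delta<32\cdot2^{-i}$. By (6), level $i+l$ is reached with probability at most $16^{-l}$. Hence, for every pivot,

$$\Delta^2E\{4^F;\,F\le k\}\le\tfrac43\,4^i\Delta^2<1400,\qquad\text{and so}\qquad\Delta\Pr\{F=j\}\le5\delta_j.\tag{7}$$

The two bounds are trivial when $\Delta=0$.

*Cost.* An alarm at a level with $\Delta\le\delta_j$ has total probability at most $1/24$. After any other alarm $\Delta>0$, and $B$ contains only the pivot, better indices, and wrongly admitted indices. With $n=|U|$, averaging over the rank of the pivot gives

$$E\{|B|;\,F\le k\}\le\frac n{24}+\frac{2+3+\dots+n}{n}+\frac n{50}\le\Big(\frac1{24}+\frac9{16}+\frac1{50}\Big)n\le\frac58\,n.\tag{8}$$

An alarm at level $j$ is acted on with probability $4^{-j}$ and then starts $\frac32\,4^j$ runs. The expected sum of $|U|$ over all runs at depth $t$ is therefore at most $(15/16)^{t-1}K$. In particular, the recursion is almost surely finite.

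Now consider one run without its recursive calls. The factor $4^j$ in the cost of level $j$ cancels against $\Pr\{G\ge j\}$. The expected costs are as follows.

- Levels with $\Delta\le\delta_j$ cost at most $Ct|U|\sum_jL_j$ in total.
- The remaining levels have $j\ge i-1$. Ignoring $G$, at most three of them are reached on average, and each costs at most $Ct|U|n_jL_j$.
- The set $B$ is formed at most once, at cost at most $C|U|\max_jn_jL_j$.
- The draws for $Y_0$ and $Y_a$ cost at most $2L_k$.

Since $n_jL_j\le t(k-j+1)L_j\le t\sum_{l\le k}L_l$, the run costs at most $Ct^2|U|\sum_jL_j$. Summing over depths gives the stated cost.

*Bias.* Define a *descent* from $(U,t)$ as follows. Pick a pivot and run the levels without the cutoff. Stop if $F=\infty$, and otherwise continue from $(B,t+1)$. By (8) the descent stops almost surely. Let $\tilde v_a$ be the mean of the level-$k$ sampler for $v_a$, and let $\mu(U,t)$ be the expectation of $\tilde v$ at the last pivot. We show that, for all $U$ and $t$,

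$$\big|\mu(U,t)-\max_{b\in U}v_b\big|\le25\cdot2^{-k}.\tag{9}$$

Passing from $U$ to $B$ lowers the maximum by at most $\Delta$, because $a\in B$. It does not lower it at all if a maximizer enters $B$. By (6) and (7), the expected loss from this step at depth $t$ is at most

$$\sum_{j\le k}\big(\delta_j25^{-n_j}+5\delta_j50^{-n_j}\big)\le7\cdot25^{-t}\delta_k.$$

At the last step the loss is $\Delta$. The case $\Delta<2\delta_k$ contributes at most $2\delta_k$ over the whole descent. If instead $2^l\delta_k\le\Delta<2^{l+1}\delta_k$ with $l\ge1$, then $l$ of the levels satisfy $\Delta\ge2\delta_j$. Stopping then has probability at most $16^{-tl}$, and it contributes at most $4\cdot16^{-t}\delta_k$ at depth $t$.

Summed over depths, the expected loss is at most $3\delta_k=24\cdot2^{-k}$. Adding the sampler's own bias proves (9).

*Mean and variance.* Suppose the runs at depth $t+1$ have means $\mu(\cdot,t+1)$ and variances at most $\sigma^2$. Then a run at depth $t$ has mean

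$$E\big\{\tilde v_a+\mathbf 1_{F\le k}\,(\mu(B,t+1)-\tilde v_a)\big\}=\mu(U,t).$$

By (9), $|\mu(B,t+1)-\tilde v_a|\le\Delta+26\cdot2^{-k}$. By (7), the second moment of the correction added to $Y_0$ is therefore at most

$$E\big\{4^F(\Delta+26\cdot2^{-k})^2;\,F\le k\big\}+\tfrac23\sigma^2+1\le C+\tfrac23\sigma^2.$$

Given the pivot, $Y_0$ is independent of the correction, and the output's mean lies in $[-\frac12,\frac32]$. So the run has variance at most $C_0+\frac23\sigma^2$ for an absolute constant $C_0$.

To start this induction, replace every run at depth $T$ by the number $\mu(\cdot,T)$. The modified output has the required mean and variance at most $3C_0$, for every $T$. As $T\to\infty$ it converges almost surely to the true output, because the recursion is finite. Uniform integrability and Fatou's lemma carry the mean and the variance bound to the limit. ◇

## 5 The Cost of Switching

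We now combine the two bounds. Suppose $Q(x_0,o_0)$ has a sampler of level $k=\lceil\ell\rceil+1$ with expected cost $L$. Average $\lceil24\varepsilon^{-2}\rceil$ draws, and give up after six times the expected cost. By the inequalities of Chebyshev and Markov, this is a successful planner with budget $CL\varepsilon^{-2}$.

**Theorem 3 (Finite Horizon)** *For all $K\ge2$, $D\ge1$ and $0<\varepsilon\le1/4$,*

$$\varepsilon^{-2}\big[cK(1+\ell/D)\big]^D\le N(K,D,\varepsilon)\le\varepsilon^{-2}\big[CK(1+\ell/D)\big]^D.$$

*For fixed $K$ and $D$ the cost is thus of exact order $\varepsilon^{-2}\log^D(1/\varepsilon)$. Interruption problems of fixed horizon $D$ have this same order.*

**Proof:** For the upper bound we build level-$k$ samplers for $Q(x,o)$, of expected cost at most $L^d_k$, when $d$ decision points remain. For $d=0$ one call suffices. For $d\ge1$, draw $(r,g,x')$ and return $r+gY$, where $Y$ comes from Theorem 2 applied to the values $Q(x',\cdot)$ with $k+5$ levels. The bias is at most $2^{-k}$, and averaging a constant number of copies brings the variance below 1.

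The cost is at most $CK\sum_{j\le k+5}L^{d-1}_j$. By induction we may take

$$L^d_k=(CK)^d\binom{k+6d}{d}\le\big[CKe\,(6+k/d)\big]^d.$$

This proves the upper bound.

If $\ell\ge12D$, apply Theorem 1 with $\gamma=1$ and $J=\lfloor(\ell-3)/D\rfloor-2\ge\ell/(2D)$. This gives the lower bound, and also the claim about interruption problems.

If $\ell<12D$, then $\varepsilon^{-2}(1+\ell/D)^D\le C^D$, so it suffices to show $N\ge K^D/3$. We use the search argument of Kearns et al. (2002). Take a deterministic $K$-ary tree of depth $D$ in which either no leaf pays or one uniformly random leaf pays 1. To tell these cases apart, the planner must find the paying leaf with probability at least $1/3$. ◇

**Theorem 4 (Discounting)** *For $K\ge2$ and $\gamma\in(0,1)$, let*

$$\eta=\frac{\log\big(1+K\gamma^2(1+h)\big)}{h}.$$

*For all $\varepsilon$ small enough, depending on $K$ and $\gamma$,*

$$\varepsilon^{-2-c\eta}\le N_\gamma(K,\varepsilon)\le\varepsilon^{-2-C\eta}.$$

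**Proof:** Write $\kappa=K\gamma^2(1+h)$. Factors that do not depend on $\varepsilon$ can be absorbed by adjusting $c$ and $C$, so we need only compare exponents.

*Lower bound.* Apply Theorem 1 with

$$J=\Big\lceil\frac{24000(1+\kappa)}{K\gamma^2}\Big\rceil,\qquad D=\Big\lfloor\frac{\ell-3}{J+2+h}\Big\rfloor.$$

Each level contributes a factor of at least $2(1+\kappa)$. The exponent therefore exceeds 2 by at least

$$\frac{1+\log(1+\kappa)}{J+2+h}\ \ge\ c\,\frac{\kappa}{1+\kappa}\cdot\frac{1+\log(1+\kappa)}{1+h}\ \ge\ c\,\frac{\log(1+\kappa)}{1+h}.$$

This settles the case $h\ge1$.

For $h<1$ we have $\eta\le3(\log K)/h$. If $(\log K)/h\le4$, then $\eta\le12$ and $\gamma>1/2$, so the Corollary suffices. Otherwise use the search tree, with the largest depth $D$ for which $\gamma^D>2\varepsilon$. It gives the exponent $(\log K)/h\ge2+\eta/6$.

*Upper bound for small $\gamma$.* Let the absolute constant $C_1$ bound the second moment of the output in Theorem 2. Fix $\gamma_0\le2^{-14}$ with $4C_1\gamma_0^2\le1$, and suppose $\gamma\le\gamma_0$. Put $p=4C_1\gamma^2$ and $s=\lfloor h\rfloor-5$, so that $h/2\le s-1\le h$.

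For $k\le s$, the reward $r$ alone is a level-$k$ sampler for $Q(x,o)$. For $k>s$, draw $(r,g,x')$. With probability $1-p$ return $r$. Otherwise return $r+gY/p$, where $Y$ comes from Theorem 2 applied to $Q(x',\cdot)$ with $k-s$ levels.

The bias is at most $25\gamma2^{s-k}\le2^{-k}$. The standard deviation is at most $\frac12+(C_1\gamma^2/p)^{1/2}=1$. The expected costs are bounded by the sequence

$$L_k=1+a\sum_{j=1}^{k-s}L_j,\qquad a=CK\gamma^2.$$

Let $z=(1+a(s-1))^{1/(s-1)}$. The inequality $(1+y)\ln(1+y)\ge y$ gives $(z-1)z^{s-1}\ge a$. Hence $L_k\le z^k$ by induction, since for $k>s$

$$L_k\le1+a\,\frac{z^{k-s+1}-z}{z-1}\le1+z^k-z^s\le z^k.$$

The exponent is at most $2+\log z\le2+C\eta$.

*Upper bound for $\gamma>\gamma_0$.* Truncating at horizon $D=\lceil(\ell+1)/h\rceil$ changes the value by at most $\varepsilon/2$. Theorem 3, at accuracy $\varepsilon/2$, gives the exponent $2+\log(CK(1+h))/h$. This is at most $2+C\eta$ because $\gamma$ is bounded below. ◇

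## 6 Illustration

Consider a reduced version of the mission-planning task of Sutton, Singh, Precup and Ravindran (1999). A plane sets out for a site, where it earns 1 if the sky is clear. At one waypoint it observes local conditions and may divert for a sure reward of $1/2$. Let $\mu$ be the policy that selects the flight option at the base and would select diversion at the waypoint.

Without interruption the plane flies on, and $O(\varepsilon^{-2})$ simulated missions evaluate $\mu$. The interrupted policy of their theorem diverts exactly when the chance of clear sky is below $1/2$, which is optimal here. By Theorem 3, evaluating that policy takes order $\varepsilon^{-2}\log(1/\varepsilon)$ calls in the worst case. Measuring the gain from a single interruption is already harder than evaluating the original plan.

With $D$ waypoints, each with its own diversion reward, evaluating the best diversion rule takes order $\varepsilon^{-2}\log^D(1/\varepsilon)$ calls. The plane still diverts at most once. The power of the logarithm counts the opportunities to switch.

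Under discounting, the coin and search bounds suggest the exponent $\max\{2,\log K/\log(1/\gamma)\}$, which equals 2 whenever $K\gamma^2\le1$. Long options lead naturally to this regime, since $\gamma$ is the discount accumulated between decision points. Theorem 4 shows that the suggested exponent is too small throughout it.

| Regime | Optimal exponent minus 2 |
|---|---|
| $K$ fixed, $\gamma\to0$ | $\Theta(K\gamma^2)$ |
| $K\gamma^2=1$, $K\to\infty$ | $\Theta(\log\log K/\log K)$ |
| $\gamma\ge1/2$ | $\Theta(\log K/(1-\gamma))$ |

For $K=2$, the last row is consistent with the bounds of Belomestny (2026).

## 7 Closing

We have determined the worst-case simulation cost of planning with $K$ choices, up to a constant factor per decision point. Under discounting we have determined the excess of the exponent over 2, up to a constant factor. The extra cost comes from states in which continuing and switching are nearly tied, at many scales at once.

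The constants are far from practical, and the hard problems have very many successor states. The results do not conflict with faster rates on problems with few successors or few near-ties. They show that some assumption beyond bounded values is needed for the Monte Carlo rate. We have not found the exact exponents, and for interruption problems alone our upper and lower bounds on the excess do not match as $\gamma\to1$.
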